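\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsell}{\boldsymbol{\ell}}
\newcommand{\bslam}{\boldsymbol{\lambda}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\supp}{\mathrm{supp}}

\title{Sharp exponents for the skewness of scrambled digital nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

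\begin{abstract}
Pan and Owen bounded the skewness of the estimate from a linearly scrambled base $2$ digital net of $n$ points by $O(n^\epsilon)$, and by $O(n^{-1/2+\epsilon})$ for most random generator matrices. They assumed continuous mixed derivatives up to order two in each variable and a lower bound on the variance. We improve both rates, in any fixed dimension and without the variance assumption. When the quality parameter $t$ is bounded, the skewness is $O((\log n)^{-3/2})$ for every nonconstant integrand with continuous mixed derivatives up to order one in each variable. This rate is attained in every dimension $s\ge3$. With derivatives up to order two, random generator matrices almost surely give a third central moment of $O(n^{-6+\epsilon})$ and a skewness of $O(n^{-3/2+\epsilon})$, and so does an explicit construction. No base $2$ digital nets improve the exponent $6$ on this class. For the three dimensional Sobol' sequence the best exponent valid for all $n=2^m$ is exactly $24/5$. All of these results hold for nested uniform scrambling too.
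\end{abstract}

\section{Introduction}

This paper is about how quickly the skewness of a randomized quasi-Monte Carlo (RQMC) estimate goes to zero. The question comes from confidence intervals. In the simulations of \cite{ci4rqmc}, Student's $t$ intervals from a few RQMC replicates covered well, and the replicates showed little skewness.

Let $\hat\mu$ be the average of $f$ over a scrambled base $2$ digital net of $n=2^m$ points in $[0,1]^s$, let $\mu$ be the integral of $f$, and put
\[
\sigma^2=\e((\hat\mu-\mu)^2),\qquad \mu_3=\e((\hat\mu-\mu)^3),\qquad \gamma=\mu_3/\sigma^3 .
\]
Pan and Owen \cite{PO} studied the linear scramble of \cite{mato}, for $f$ with continuous mixed partial derivatives up to order two in each variable. For nets with bounded $t$, their main theorem gives $\mu_3=O(n^{-9/2+\epsilon})$. It gives $\mu_3=O(n^{-5+\epsilon})$ with high probability when the generator matrices are random. If one assumes $\sigma^2=\Omega(n^{-3})$, these become $\gamma=O(n^\epsilon)$ and $\gamma=O(n^{-1/2+\epsilon})$. For $s\le2$ they reach $\mu_3=O(n^{-6+\epsilon})$.

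Those two skewness rates are the ones reported in the survey \cite{owensurvey}, and we know of no later improvement. Two related results concern the center of the error distribution. Loh \cite{loh} proved a central limit theorem for nested uniform scrambling when $t=0$. Pan \cite{panquantile} proved that, for a class of infinitely differentiable integrands, linear scrambling errs on either side with asymptotically equal probability.

We show that $\mu_3$ is governed by one integer $\tau\ge t$, which measures the quality of two dimensional subspaces of the dual net. Under the smoothness condition of \cite{PO}, and for arbitrary generator matrices,
\begin{equation}\label{eq:intro}
|\mu_3|\le C\,m^{2s-1}8^{\tau}n^{-6}.
\end{equation}
When the derivatives are positive, as for $f(\bsx)=\exp(x_1+\dots+x_s)$, we also have $\mu_3\ge c\,8^\tau n^{-6}$ with $c>0$. Random generator matrices almost surely have $\tau=O(\log m)$, and we construct explicit ones that do too. For them $\mu_3=O(n^{-6+\epsilon})$ and $\gamma=O(n^{-3/2+\epsilon})$. For $s\ge3$ this gains a factor of $n$ over \cite{PO}, and the exponent $6$ is optimal.

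For general nets with bounded $t$ we prove that $\gamma=O((\log n)^{-3/2})$, and that this rate is attained when $s\ge3$. Here $f$ need only be nonconstant, with continuous mixed derivatives up to order one in each variable. The discussion in \cite{PO} left open whether integrands of that smoothness could have large skewness. It also left open the nested uniform scramble of \cite{rtms}, which turns out to have the same third moment.

Pan and Owen cautioned that the standard constructions might not behave like random ones. We confirm this. For the three dimensional Sobol' sequence and the exponential integrand, $\mu_3$ is at least a constant times $n^{-24/5}$ for infinitely many $m$, so even the bound $O(n^{-5+\epsilon})$ fails.

Here is an outline. Section~\ref{sec:back} sets out the scrambles, the dual net and the parameter $\tau$. Section~\ref{sec:skew} writes $\mu_3$ as a sum over triples of dual vectors and bounds that sum in two ways. Section~\ref{sec:rand} bounds $\tau$ for random and explicit matrices and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:example} treats Sobol' points, and Section~\ref{sec:disc} describes what remains open.

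\section{Background and notation}\label{sec:back}

We write $\natu_0=\{0,1,2,\dots\}$, $1{:}s=\{1,\dots,s\}$ and $a_+=\max(a,0)$. For $\bsell\in\natu_0^s$, let $|\bsell|=\sum_j\ell_j$ and $\supp(\bsell)=\{j\mid\ell_j>0\}$. Inequalities and minima of vectors are componentwise. The dimension $s$ is fixed and $m\ge1$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $f$ and $s$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The symbols $O$ and $\Omega$ refer to $m\to\infty$ along a given sequence of nets.

For $\alpha\in\{1,2\}$, let $\cf_\alpha$ be the class of functions on $[0,1]^s$ with continuous mixed partial derivatives up to order $\alpha$ in each variable. Let $\cf_+$ consist of those $f\in\cf_2$ for which all such derivatives of nonzero order are strictly positive on $[0,1]^s$.

\subsection{Two scrambles}

A digital net has generator matrices $C_1,\dots,C_s\in\ff_2^{m\times m}$, which may be singular. We extend each one downward by infinitely many zero rows. If $\vec i\in\ff_2^m$ holds the bits of $i\in\{0,\dots,n-1\}$, least significant first, then $C_j\vec i$ holds the binary digits of coordinate $j$ of point $i$.

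The linear scramble \cite{mato} replaces these digits by $M_jC_j\vec i+\vec D_j$. Here $M_j$ is an infinite unit lower triangular matrix, and its subdiagonal entries and the entries of $\vec D_j$ are independent fair bits. The nested uniform scramble \cite{rtms} attaches an independent fair bit to every finite binary string. It adds to each digit the bit attached to the string of preceding unscrambled digits. Both scrambles treat the coordinates independently and make each point $\bsx_i$ uniform on $[0,1]^s$. The estimate is $\hat\mu=n^{-1}\sum_if(\bsx_i)$. As in \cite{PO}, we work at infinite precision.

\subsection{The dual net and the parameters $t$ and $\tau$}

We identify $k\in\natu_0$ with its bit vector $\vec k$, so that $\natu_0^s$ is an $\ff_2$-vector space under bitwise addition $\oplus$. The \emph{level} $\ell(k)$ is defined by $2^{\ell(k)-1}\le k<2^{\ell(k)}$, with $\ell(0)=0$. For $\bsk\in\natu_0^s$, $\bsell(\bsk)$ is the vector of levels. Define the dual net and its minimum weight by
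\[
\cd=\Bigl\{\bsk\in\natu_0^s\Bigm|\sum_{j=1}^s\vec k_j^\tran C_j=\bszero\Bigr\},\qquad
\rho_1=\min_{\bsk\in\cd\setminus\{\bszero\}}|\bsell(\bsk)| .
\]
The smallest $t$ for which the points are a $(t,m,s)$-net is $t=m+1-\rho_1$ \cite{NP,DP}, and $t$ will always denote this value. Let $\cd(\bsell)=\{\bsk\in\cd\mid\bsell(\bsk)\le\bsell\}$.

\begin{lemma}\label{lem:shrink}
Let $U\subseteq\cd(\bsell)$ be a subspace of dimension $u$, and let $1\le v\le u$. Then $U$ has a subspace of dimension $v$ on which $|\bsell(\bsk)|\le|\bsell|-u+v$. In particular $|\cd(\bsell)|\le2^{(|\bsell|-\rho_1+1)_+}$.
\end{lemma}
\begin{proof}
Lowering one entry of $\bsell$ by one imposes one linear constraint. Do this $u-v$ times. For the last claim take $U=\cd(\bsell)$ and $v=1$.
\end{proof}

A \emph{triple} is $\theta=(\bsk_1,\bsk_2,\bsk_3)$ with $\bsk_1\oplus\bsk_2\oplus\bsk_3=\bszero$. Let $\ct$ be the set of triples whose three entries are in $\cd\setminus\{\bszero\}$.

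A \emph{pattern} is $\pi=(\bsell_1,\bsell_2,\bsell_3)\in(\natu_0^s)^3$ such that, for each $j$, the numbers $\ell_{1j},\ell_{2j},\ell_{3j}$ are $L_j,H_j,H_j$ in some order, with $L_j\le H_j$. The levels of a triple form a pattern, and in that case either $L_j<H_j$ or $L_j=H_j=0$. This is because the highest bit present in coordinate $j$ occurs in exactly two entries. Define
\[
W=\sum_{j=1}^s(L_j+H_j),\qquad \Lambda=\sum_{j=1}^sL_j,\qquad S=|\bsell_1|+|\bsell_2|+|\bsell_3|=2W-\Lambda ,
\]
and let $z\le2s$ count the nonzero numbers among $L_1,H_1,\dots,L_s,H_s$. We call $W$ the \emph{weight}, and apply all of this notation to triples through their patterns. A pattern is fixed by the $L_j$, the $H_j$ and the positions of the $L_j$. Hence the number of patterns with $W=w$, or with $S=w$, is at most
\begin{equation}\label{eq:npat}
3^s\binom{w+2s-1}{2s-1}.
\end{equation}

Put $\bsell_1'=\min(\bsell_2,\bsell_3)$, and define $\bsell_2'$ and $\bsell_3'$ likewise. Then $\{\ell_{ij},\ell_{ij}'\}=\{L_j,H_j\}$, so
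\begin{equation}\label{eq:split}
W=|\bsell_i|+|\bsell_i'|\quad(i=1,2,3),\qquad\text{and hence}\qquad W\le|\bsell_1|+|\bsell_2| .
\end{equation}
Our second quality parameter is
\[
\tau=2m+3-\rho_2,\qquad\text{where}\quad\rho_2=\min_{\theta\in\ct}W(\theta).
\]
Both $(2^m,0,\dots,0)$ and $(2^{m+1},0,\dots,0)$ are in $\cd$, and one of them differs from a given dual vector of weight $\rho_1$. So \eqref{eq:split} gives $\rho_2\le\rho_1+m+2$, which says that
\begin{equation}\label{eq:ttau}
0\le t\le\tau .
\end{equation}
A precursor of $\tau$ is the quantity $T$ in \cite[Section 5]{PO}. It is defined for $s=3$ by intersecting three row spaces, which corresponds to triples with $\Lambda=0$.

\subsection{Walsh blocks}

Let $\wal_{\bsk}(\bsx)=(-1)^{\sum_j\vec k_j^\tran\vec x_j}$, where $\vec x_j$ holds the binary digits of $x_j$, and let $\hat f(\bsk)=\int f\,\wal_{\bsk}$. We group the Walsh series by level, as is done for the variance in \cite{smoovar,DP}:
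\[
f_{\bsell}=\sum_{\bsk:\,\bsell(\bsk)=\bsell}\hat f(\bsk)\wal_{\bsk}=(\Delta_{\ell_1}\otimes\dots\otimes\Delta_{\ell_s})f .
\]
Here $\Delta_0g=\int_0^1g$. For $\ell\ge1$, $\Delta_\ell g(x)$ is the mean of $g$ over the dyadic interval of length $2^{-\ell}$ containing $x$, minus its mean over the one of length $2^{1-\ell}$.

Let $a$ be the left end of the longer interval, and put $Y_\ell(x)=a+2^{-\ell}(U+U')$ with $U,U'$ independent and uniform on $[0,1]$. Let $\xi_\ell(x)$ be $1$ on the left half of that interval and $-1$ on the right half. For $g\in C^1$, the mean over the right half exceeds the mean over the left half by $2^{-\ell}\e(g'(Y_\ell(x)))$. Therefore
\begin{equation}\label{eq:delta}
\Delta_\ell g(x)=-2^{-\ell-1}\xi_\ell(x)\,\e\bigl(g'(Y_\ell(x))\bigr).
\end{equation}
Applying this in each variable gives
\begin{equation}\label{eq:block}
\Vert f_{\bsell}\Vert_\infty\lesssim2^{-|\bsell|}\qquad\text{for }f\in\cf_1 .
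\end{equation}
For nonconstant $f$, let $d\ge1$ be the largest value of $|\supp(\bsell)|$ with $f_{\bsell}\ne0$. This is the highest order of interaction in the ANOVA decomposition of $f$.

\section{Skewness}\label{sec:skew}

The two scrambles are known to give any two points the same joint distribution; see \cite{wiart}. In base $2$ this extends to three points.

\begin{lemma}\label{lem:three}
The joint distribution of any three points is the same under the two scrambles. Hence so are $\sigma^2$ and $\mu_3$.
\end{lemma}
\begin{proof}
It is enough to treat one coordinate, with digit strings $a,b,c$ that are not all equal. At the first position $p$ where they do not all agree, two of them agree, say $b$ and $c$. Let $p'>p$ be the first position where $b$ and $c$ differ, with $p'=\infty$ if $b=c$. Denote the scrambled strings by $a^*,b^*,c^*$. We claim that, under both scrambles, $b^*$, $a^*+b^*$ and $b^*+c^*$ are independent. The first is uniform, and the others are uniform over the strings whose first one is at $p$ and at $p'$ respectively. The last is zero if $p'=\infty$.

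In the nested scramble, $a$ and $c$ use the same random bits as $b$ through positions $p$ and $p'$ respectively. After that each uses bits of its own, which gives the claim. In the linear scramble, $b^*$ is uniform and independent of $M$. The string $M(b+c)$ is column $p'$ of $M$ plus some later columns, and $M(a+b)$ is column $p$ plus some later columns. The claim follows from independence of the columns.
\end{proof}

We may now use the linear scramble in all proofs. The reduction of $\mu_3$ to triples is from \cite{PO}. The next lemma adds that the probability attached to a triple is a count in the unscrambled dual net. Let $N(\pi)$ be the number of $\theta\in\ct$ with pattern $\pi$, and let
\[
B(\pi)=\int_{[0,1]^s}f_{\bsell_1}f_{\bsell_2}f_{\bsell_3}\rd\bsx .
\]

\begin{lemma}\label{lem:moments}
For $f\in\cf_1$,
\begin{align}
\sigma^2&=\sum_{\bsk\in\cd\setminus\{\bszero\}}2^{|\supp(\bsell(\bsk))|-|\bsell(\bsk)|}\,\Vert f_{\bsell(\bsk)}\Vert_2^2,\label{eq:var}\\
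\mu_3&=\sum_\pi N(\pi)\,2^{z(\pi)-W(\pi)}B(\pi),\label{eq:third}
\end{align}
and both series converge absolutely.
\end{lemma}
\begin{proof}
First let $f$ be a finite Walsh series. Write $M^\tran\bsk$ for the vector with components $M_j^\tran\vec k_j$. Summing over $i$ gives
\[
\hat\mu-\mu=\sum_{\bsk\ne\bszero}\hat f(\bsk)(-1)^{\sum_j\vec k_j^\tran\vec D_j}\mathbf 1\{M^\tran\bsk\in\cd\}.
\]
After averaging over the $\vec D_j$, only diagonal terms remain in the square, and only triples remain in the cube.

If $\ell(k)=\ell\ge1$, then $\vec k^\tran M_j$ is row $\ell$ of $M_j$ plus some earlier rows. Given the earlier rows, it is uniform over the $2^{\ell-1}$ vectors of level $\ell$. This yields \eqref{eq:var}. It also shows that two indices of different levels have independent images. So the image of a triple with pattern $\pi$ is uniform over the $2^{W-z}$ triples with that pattern, and it lies in $\ct$ with probability $N(\pi)2^{z-W}$. By orthogonality, the sum of $\hat f(\bsk_1)\hat f(\bsk_2)\hat f(\bsk_3)$ over all triples with pattern $\pi$ is $B(\pi)$. This yields \eqref{eq:third}.

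For $f\in\cf_1$, the sums of $f_{\bsell}$ over $\bsell\in\{0,\dots,E\}^s$ are averages of $f$ over dyadic cubes, and they converge uniformly to $f$ as $E\to\infty$. The moments therefore converge. Since $N(\pi)2^{z-W}\le1$ and $|B(\pi)|\lesssim2^{-S}$ by \eqref{eq:block}, the series \eqref{eq:third} converges absolutely. The terms of \eqref{eq:var} are nonnegative.
\end{proof}

Next we deal with the denominator of $\gamma$. The upper bound below is a form of Owen's \cite{smoovar}, and a lower bound of this kind for $t=0$ is in \cite{loh}.

\begin{lemma}\label{lem:var}
Let $f\in\cf_1$ be nonconstant. Then $\sigma^2\lesssim8^tm^{d-1}n^{-3}$. There is $m_0=m_0(f,s)$ such that $\sigma^2\gtrsim m^{d-1}n^{-3}$ whenever $m\ge m_0$ and $t\le m/(2s)$.
\end{lemma}
\begin{proof}
By \eqref{eq:var}, \eqref{eq:block} and Lemma~\ref{lem:shrink}, $\sigma^2\lesssim2^{-\rho_1}\sum_{w\ge\rho_1}w^{d-1}4^{-w}$. This gives the upper bound.

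For the lower bound, let $u$ be the support of some $\bsell$ with $f_{\bsell}\ne0$ and $|u|=d$. Let $g$ be obtained from $f$ by differentiating once in each variable of $u$ and integrating out the others. By \eqref{eq:delta}, $g$ is not identically zero. So $g$ has one sign and is bounded away from zero on some dyadic cube, of side $2^{-h}$ say. By \eqref{eq:delta} again, $\Vert f_{\bsell}\Vert_2^2\gtrsim4^{-|\bsell|}$ whenever $\supp(\bsell)=u$ and $\ell_j>h$ for all $j\in u$.

Let $\mathcal L$ be the set of $\bslam$ with support $u$, $|\bslam|=m+1$ and $\lambda_j>h+t$ for $j\in u$. As $dt\le m/2$, we have $|\mathcal L|\gtrsim m^{d-1}$ for large $m$. For each $\bslam\in\mathcal L$, a dimension count gives a nonzero $\bsk\in\cd(\bslam)$. It has $|\bsell(\bsk)|=m+1-r$ with $0\le r\le t$, so its levels on $u$ exceed $h$. Its term in \eqref{eq:var} is thus $\gtrsim8^rn^{-3}$. The same $\bsk$ can serve for at most $\binom{r+d-1}{d-1}\lesssim8^r$ members of $\mathcal L$. Hence $\sigma^2\gtrsim|\mathcal L|\,n^{-3}$.
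\end{proof}

A second derivative improves the bound $|B(\pi)|\lesssim2^{-S}$ by a factor of $2^{-\Lambda}$.

\begin{lemma}\label{lem:B}
Let $f\in\cf_2$ and let $\pi$ be the pattern of a triple with nonzero entries. Then $|B(\pi)|\lesssim4^{-W}$. If the derivatives of nonzero order in the definition of $\cf_2$ are all nonnegative, then $B(\pi)\ge0$. If $f\in\cf_+$, then $B(\pi)\asymp4^{-W}$.
\end{lemma}
\begin{proof}
For a function $G$ on $[0,1]^3$, put
\[
\beta_{L,H}G=\int_0^1\bigl((\Delta_L\otimes\Delta_H\otimes\Delta_H)G\bigr)(x,x,x)\rd x .
\]
We claim that there are probability measures $\nu_{L,H}$ on $[0,1]^3$ with
\begin{equation}\label{eq:beta}
\beta_{L,H}G=\begin{cases}
\int G\rd\nu_{L,H},&L=H=0,\\
4^{-H-1}\int\partial_2\partial_3G\rd\nu_{L,H},&0=L<H,\\
4^{-L-H-2}\int(\partial_2+\partial_3)\partial_1\partial_2\partial_3G\rd\nu_{L,H},&0<L<H.
\end{cases}
\end{equation}
The first case is immediate, and the second follows from \eqref{eq:delta} because $\xi_H^2=1$. In the third case let $\tilde G=\partial_1\partial_2\partial_3G$. Then \eqref{eq:delta} gives
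\[
\beta_{L,H}G=-2^{-L-2H-3}\int_0^1\xi_L(x)\,\e\bigl(\tilde G(Y_L(x),Y_H(x),Y_H'(x))\bigr)\rd x,
\]
with independent arguments, $Y_H'$ being a copy of $Y_H$. Pair each $x$ having $\xi_L(x)=1$ with $x+2^{-L}$. This leaves $Y_L$ unchanged. It translates $Y_H$ and $Y_H'$ by $2^{-L}$, which is a multiple of $2^{1-H}$. Thus $\beta_{L,H}G$ equals
\[
2^{-L-2H-3}\int_{\{\xi_L=1\}}\e\bigl(\tilde G(Y_L,Y_H+2^{-L},Y_H'+2^{-L})-\tilde G(Y_L,Y_H,Y_H')\bigr)\rd x .
\]
The difference is $2^{-L}$ times an average of $(\partial_2+\partial_3)\tilde G$ along a segment, and $\{\xi_L=1\}$ has measure $1/2$. This proves \eqref{eq:beta}.

Now $B(\pi)$ is obtained from $f(\bsy_1)f(\bsy_2)f(\bsy_3)$ by applying, for each $j$, the functional $\beta_{L_j,H_j}$ to the variables $y_{1j},y_{2j},y_{3j}$ in a suitable order. Use \eqref{eq:beta} one coordinate at a time. It shows that $4^{W+z}B(\pi)$ is the mean, under a probability measure, of a sum of between $1$ and $2^s$ products
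$\partial^{\alpha_1}f(\bsy_1)\,\partial^{\alpha_2}f(\bsy_2)\,\partial^{\alpha_3}f(\bsy_3)$.
Here $\alpha_i\in\{0,1,2\}^s$ has the same nonempty support as $\bsell_i$. All three claims follow.
\end{proof}

Lemmas~\ref{lem:moments} and~\ref{lem:B} give
\begin{equation}\label{eq:enum}
|\mu_3|\lesssim\sum_{\theta\in\ct}8^{-W(\theta)}\quad(f\in\cf_2),\qquad
\mu_3\asymp\sum_{\theta\in\ct}8^{-W(\theta)}\quad(f\in\cf_+).
\end{equation}
It remains to count triples. For a pattern $\pi$, let $V(\pi)$ be the space of triples with $\bsell(\bsk_i)\le\bsell_i$ for $i=1,2,3$, and let $K(\pi)=V(\pi)\cap\cd^3$. In coordinate $j$ we can freely choose $L_j$ bits of one entry and $H_j$ bits of another, so $\dim V(\pi)=W(\pi)$. Every $\theta\in V(\pi)$ has $L_j(\theta)\le L_j(\pi)$ and $H_j(\theta)\le H_j(\pi)$ for all $j$.

\begin{lemma}\label{lem:degenerate}
If $K(\pi)\cap\ct$ is empty and $u=\dim K(\pi)\ge3$, then $\dim\cd(\bsell_i')\ge u$ for some $i$.
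\end{lemma}
\begin{proof}
The space $K=K(\pi)$ is the union of its three subspaces $K_i=\{\bsk_i=\bszero\}$, and any two of these meet only in zero. The largest, say $K_1$, has more than $|K|/3$ elements. If it were proper it would have index $2$. Then $|K_2|,|K_3|\le2$, so $|K|\le|K|/2+2$, contrary to $u\ge3$. Hence every member of $K$ has the form $(\bszero,\bsk,\bsk)$, and then $\bsk\in\cd(\bsell_1')$.
\end{proof}

\begin{lemma}\label{lem:count}
For every pattern, $N(\pi)\le2^{W(\pi)-\rho_2+3}$.
\end{lemma}
\begin{proof}
Assume $N(\pi)>0$ and write $W=W(\pi)$. Any nonzero pattern can be lowered to a pattern of weight one less. We lower a low entry if some $L_j>0$, and otherwise we lower both high entries of one coordinate. This gives a chain $\pi_0\le\pi_1\le\dots\le\pi_W=\pi$ with $W(\pi_w)=w$.

Let $w<W$ be the largest index for which $K(\pi_w)\cap\ct$ is empty, and let $u=\dim K(\pi_w)$. Since $\dim K(\pi)\le u+W-w$, it suffices to show that
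\[
\rho_2\le w+3-u .
\]
Choose $(\bsk_1,\bsk_2,\bsk_3)\in K(\pi_{w+1})\cap\ct$. Its weight is at most $w+1$, which settles the case $u\le2$.

Suppose $u\ge3$, and let $\bsell_i,\bsell_i'$ refer to $\pi_{w+1}$. Lemma~\ref{lem:degenerate} for $\pi_w$ shows that $\dim\cd(\bsell_i')\ge u$ for some $i$. Lemma~\ref{lem:shrink} with $v=2$ then provides $\bsk\in\cd\setminus\{\bszero,\bsk_i\}$ with $|\bsell(\bsk)|\le|\bsell_i'|-u+2$. The triple $(\bsk_i,\bsk,\bsk_i\oplus\bsk)$ is in $\ct$. By \eqref{eq:split} its weight is at most $|\bsell_i|+|\bsell_i'|-u+2=w+3-u$.
\end{proof}

\begin{theorem}\label{thm:tau}
For arbitrary generator matrices,
\begin{align*}
|\mu_3|&\lesssim m^{2s-1}\,2^{\tau+3t}\,n^{-5}&&\text{if }f\in\cf_1,\\
|\mu_3|&\lesssim m^{2s-1}\,8^{\tau}\,n^{-6}&&\text{if }f\in\cf_2,\\
\mu_3&\gtrsim8^{\tau}\,n^{-6}&&\text{if }f\in\cf_+.
\end{align*}
\end{theorem}
\begin{proof}
A pattern with $N(\pi)>0$ has $S\ge3\rho_1$ and $W\ge\rho_2$, and Lemma~\ref{lem:count} gives $N(\pi)2^{z-W}\lesssim2^{-\rho_2}$. Insert this into \eqref{eq:third} and count patterns by \eqref{eq:npat}. The bounds $|B|\lesssim2^{-S}$ and $|B|\lesssim4^{-W}$ give, respectively,
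\[
|\mu_3|\lesssim2^{-\rho_2}\sum_{w\ge3\rho_1}w^{2s-1}2^{-w}
\quad\text{and}\quad
|\mu_3|\lesssim2^{-\rho_2}\sum_{w\ge\rho_2}w^{2s-1}4^{-w}.
\]
Each sum is of the order of its first term, and $\rho_1,\rho_2\lesssim m$. For the lower bound, keep one triple of weight $\rho_2$ in \eqref{eq:enum}.
\end{proof}

We always have $\rho_2\ge3\rho_1/2$, because $W\ge S/2$. Using only this in Theorem~\ref{thm:tau} leaves too large a power of $m$ to conclude that $\gamma\to0$. The next proof shows that few triples can have weight near $3\rho_1/2$.

\begin{theorem}\label{thm:worst}
Let $f\in\cf_1$ be nonconstant and put $q=\min(d,\lfloor2s/3\rfloor)$. For arbitrary generator matrices,
\[
|\mu_3|\lesssim\rho_1^{\,q-2}\,2^{-9\rho_1/2}.
\]
If $q\le1$, then moreover $|\mu_3|\lesssim2^{-(9/2+\eta)\rho_1}$ with $\eta=1/(25s)$.
\end{theorem}
\begin{proof}
By \eqref{eq:third} and \eqref{eq:block}, $|\mu_3|\lesssim\sum2^{-W-S}$, summed over those $\theta\in\ct$ whose entries each have at most $d$ nonzero components. Write $|\bsell_i|=\rho_1+r_i$ with $r_i\ge0$, and $r=r_1+r_2+r_3$. Then $S=3\rho_1+r$ and $W=(S+\Lambda)/2$. Put $\delta=1/(4s)$. We split the sum into two parts.

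\emph{Triples with $r+\Lambda>\delta\rho_1$.}
Two triples with pattern $\pi$ and the same entry $\bsk_i$ differ, in each of their other two entries, by one and the same element of $\cd(\bsell_i')$. So $N(\pi)\le|\cd(\bsell_i)|\,|\cd(\bsell_i')|$. By Lemma~\ref{lem:shrink} and \eqref{eq:split},
\[
N(\pi)2^{-W}\le4\cdot2^{-\rho_1-\min(|\bsell_i'|,\rho_1)}.
\]
This is a counting form of the conditioning argument in \cite[Section 3]{PO}. Choose $i$ with $|\bsell_i|\le S/3$. Then
\[
|\bsell_i'|\ge W-S/3=\rho_1/2+r/6+\Lambda/2\ge(1/2+\delta/6)\rho_1 .
\]
By \eqref{eq:npat}, this part of the sum is at most a constant times
\[
2^{-(3/2+\delta/6)\rho_1}\sum_{w\ge3\rho_1}w^{2s-1}2^{-w}\lesssim2^{-(9/2+\eta)\rho_1}.
\]

\emph{Triples with $r+\Lambda\le\delta\rho_1$.}
Let $J_i=\{j\mid\ell_{ij}<H_j\}$. These three sets partition $\{j\mid H_j>0\}$. Put $A_i=\sum_{j\in J_i}H_j$ and $\Lambda_i=\sum_{j\in J_i}L_j$. We have $\sum_jH_j=(S-\Lambda)/2$ and $|\bsell_i|=\sum_jH_j-A_i+\Lambda_i$. Therefore
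\begin{equation}\label{eq:Ai}
A_i=\frac{\rho_1}2+\Bigl(\frac r2-r_i\Bigr)+\Bigl(\Lambda_i-\frac\Lambda2\Bigr),
\qquad\text{so}\qquad
\Bigl|A_i-\frac{\rho_1}2\Bigr|\le\frac{\delta\rho_1}2 .
\end{equation}
In particular no $J_i$ is empty. At the cost of a factor of $3$, assume that $J_3$ is a largest one. Since $J_1\cup J_2\subseteq\supp(\bsell_3)$, we get $2\le|J_1|+|J_2|\le q$. If $q\le1$ there are no such triples, and we are done.

Otherwise fix the sets $J_i$, the numbers $r_i$ and $L_j$, and an index $j^*\in J_3$ at which $H_j$ is to be largest within $J_3$. By \eqref{eq:Ai} this fixes the $A_i$, each at most $\rho_1$. There are then at most $\rho_1^{|J_1|-1}\rho_1^{|J_2|-1}\le\rho_1^{q-2}$ choices of the $H_j$ for $j\in J_1\cup J_2$. These determine $\bsell_3$, and Lemma~\ref{lem:shrink} leaves at most $2^{r_3+1}$ choices for $\bsk_3$.

We claim that these choices determine the triple. Suppose that $(\bsk_1,\bsk_2,\bsk_3)$ and $(\tilde\bsk_1,\tilde\bsk_2,\bsk_3)$ both fit them, with high levels $H_j$ and $\tilde H_j$. Let $\bsk=\bsk_1\oplus\tilde\bsk_1=\bsk_2\oplus\tilde\bsk_2\in\cd$. Its level is at most $L_j$ on $J_1\cup J_2$, at most $\max(H_j,\tilde H_j)$ on $J_3$, and zero elsewhere. Both $H_{j^*}$ and $\tilde H_{j^*}$ are at least $A_3/s$. Hence
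\[
|\bsell(\bsk)|\le\Lambda+\Bigl(2-\frac1s\Bigr)A_3\le\bigl(\delta+(1-2\delta)(1+\delta)\bigr)\rho_1<\rho_1 .
\]
So $\bsk=\bszero$, proving the claim.

Each triple contributes $2^{-W-S}=2^{-9\rho_1/2-3r/2-\Lambda/2}$. This part of the sum is therefore at most a constant times
\[
\rho_1^{q-2}\,2^{-9\rho_1/2}\sum_{r_1,r_2,r_3\ge0}\ \sum_{L_1,\dots,L_s\ge0}2^{r_3-3r/2-\Lambda/2},
\]
and the series converges.
\end{proof}

\section{Random and explicit generator matrices}\label{sec:rand}

We now look for matrices with small $\tau$. Triples that reach a very high level will be handled by the following consequence of \eqref{eq:split}:
\begin{equation}\label{eq:high}
W\ge|\bsell_i|+H_j\qquad\text{whenever }\ell_{ij}=L_j .
\end{equation}

\begin{theorem}\label{thm:random}
If the entries of $C_1,\dots,C_s\in\ff_2^{m\times m}$ are independent fair bits, then $\Pr(\tau\ge T)\le c_s\,m^{2s-1}2^{-T}$ for all $T\ge0$, where $c_s$ depends only on $s$.
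\end{theorem}
\begin{proof}
We may assume $T\ge2$. If $\tau\ge T$, then some $\theta\in\ct$ has $W\le2m+3-T$.

A fixed triple with nonzero entries and all levels at most $m$ lies in $\ct$ with probability $2^{-2m}$, because $\bsk_1$ and $\bsk_2$ are linearly independent. By \eqref{eq:npat} there are $\lesssim w^{2s-1}2^w$ triples of weight $w$. So the probability that such a $\theta$ exists with all levels at most $m$ is $\lesssim m^{2s-1}2^{-T}$.

If instead some $H_j>m$, then \eqref{eq:high} gives a nonzero $\bsk\in\cd$ with $|\bsell(\bsk)|\le m+2-T\le m$. There are $\lesssim m^{s-1}2^{m-T}$ candidates for $\bsk$, and each is in $\cd$ with probability $2^{-m}$.
\end{proof}

Here $\mu_3$ and $\gamma$ are moments over the scramble, with the matrices held fixed, as in \cite{PO}. By Theorems~\ref{thm:tau} and~\ref{thm:random}, with probability at least $1-\delta$ the matrices satisfy $|\mu_3|\lesssim\delta^{-3}m^{8s-4}n^{-6}$ for every $f\in\cf_2$.

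\begin{remark}
The gain does not require better matrices than those used in \cite{PO}. Their condition is that any two distinct nonzero indices are both in the scrambled dual net with probability at most $2^{-2(1-\epsilon)m}$. For two entries of a triple in $\ct$ of weight $\rho_2$, that probability is at least $2^{-\rho_2}$, by the proof of Lemma~\ref{lem:moments}. So their condition implies $\tau\le2\epsilon m+3$, and then $|\mu_3|\lesssim m^{2s-1}n^{-6+6\epsilon}$ for $f\in\cf_2$. The extra factor of $n^{-1}$ arises because patterns of weight below $\rho_2$ have probability exactly zero.
\end{remark}

Our explicit matrices are Reed--Solomon parity checks written out in binary. The proof adapts the folded Wronskian argument that Guruswami and Kopparty \cite{GK} used for subspace designs.

Let $e=\lceil\log_2(s(m+1)+1)\rceil$, suppose $m\ge e$, and put $h=\lfloor m/e\rfloor$. Let $\omega$ generate the multiplicative group of $\ff=\ff_{2^e}$, and let $b_1,\dots,b_e$ be a basis of $\ff$ over $\ff_2$. The elements
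\[
\alpha_{jr}=\omega^{(j-1)(h+1)+r},\qquad j\in1{:}s,\quad0\le r\le h,
\]
are distinct. For $r\in1{:}h$ and $c\in1{:}e$, let the first $eh$ entries in row $(r-1)e+c$ of $C_j$ be the binary coordinates of
\[
b_c\,(1,\alpha_{jr},\dots,\alpha_{jr}^{h-1})\in\ff^h .
\]
The entries outside this $eh\times eh$ block are arbitrary.

\begin{theorem}\label{thm:explicit}
These matrices have $\tau\le3se=O(\log m)$.
\end{theorem}
\begin{proof}
The degree of a rational function is that of its numerator minus that of its denominator. A nonzero one of degree at most $-v$ has at least $v$ poles, counted with multiplicity.

Let $\bsk$ have all levels at most $eh$. Read the $r$'th group of $e$ bits of $k_j$ as an element $y_{jr}\in\ff$, and put
\[
R_{\bsk}(x)=\sum_{j=1}^s\sum_{r=1}^h\frac{y_{jr}}{x-\alpha_{jr}}=\sum_{v\ge0}x^{-v-1}\sum_{j,r}y_{jr}\alpha_{jr}^v .
\]
This map is $\ff_2$-linear and injective. If $\bsk\in\cd\setminus\{\bszero\}$, then $\deg R_{\bsk}\le-h-1$, so $\sum_j\lceil\ell(k_j)/e\rceil\ge h+1$. It follows that
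\begin{equation}\label{eq:rho1}
\rho_1\ge e(h+1)-s(e-1).
\end{equation}
Vectors with a level above $eh$ also obey this bound, as the right side is at most $eh+1$.

Now let $\theta\in\ct$ have all levels at most $eh$, with rational functions $R_1,R_2,R_3$. Put $\lambda_j=\lceil L_j/e\rceil$ and $\lambda_j'=\lceil H_j/e\rceil$. We claim that
\begin{equation}\label{eq:blocks}
\sum_{j=1}^s(\lambda_j+\lambda_j')\ge2h+2-s .
\end{equation}
If $R_1/R_2$ is constant, the three functions have the same poles. Then $\lambda_j=\lambda_j'$ for all $j$, and the sum is at least $2h+2$. Otherwise let
\[
\Phi(x)=R_1(x)R_2(\omega x)+R_2(x)R_1(\omega x).
\]
If $\Phi$ were zero, then $R_1/R_2$ would be invariant under $x\mapsto\omega x$. It would then take some value at $2^e-1$ distinct points of the algebraic closure. That is impossible for a nonconstant ratio of polynomials of degree below $sh$. So $\Phi\ne0$, and it has at least $2h+2$ poles.

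The function $\Phi$ is the same whichever two of $R_1,R_2,R_3$ we use to form it. For a given $j$, use one of level $L_j$ and one of level $H_j$ in that coordinate. Replacing $x$ by $\omega x$ moves a pole from $\alpha_{jr}$ to $\alpha_{j,r-1}$. So the order of the pole of $\Phi$ at $\alpha_{jr}$ is at most $2$ for $1\le r\le\lambda_j$, at most $1$ for $r=0$ and for $\lambda_j<r\le\lambda_j'$, and $0$ for $r>\lambda_j'$. These orders total at most $1+\lambda_j+\lambda_j'$, and $\Phi$ has no other poles. This proves \eqref{eq:blocks}.

From \eqref{eq:blocks} we get $W\ge e(2h+2-s)-2s(e-1)$. A triple with a level above $eh$ satisfies the same bound, by \eqref{eq:high} and \eqref{eq:rho1}. Since $e(h+1)\ge m+1$, we conclude that $\rho_2\ge2m+3-3se$.
\end{proof}

These nets have $|\mu_3|\lesssim m^{11s-1}n^{-6}$ for $f\in\cf_2$. When $s\ge3$, some power of $m$ is unavoidable.

\begin{theorem}\label{thm:lower}
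If $s\ge3$ and $f\in\cf_+$, then $\mu_3\gtrsim m^{2s-1}n^{-6}$ for all generator matrices.
\end{theorem}
\begin{proof}
By the lower bound in Theorem~\ref{thm:tau}, we may assume that $m$ is large and $\rho_2>1.8m$. Put $\eta=1/(100s)$. Let $\Pi$ be the set of patterns of weight $2m+3$ with the following form. The low entry of coordinate $j$ is in position $j$ for $j\le3$, and in position $1$ for $j\ge4$. All $L_j$ are in $[0,\eta m]$. The $H_j$ for $j\ge4$ are in $(\eta m,2\eta m]$, and $H_1,H_2$ are in $[(2/3-\eta)m,2m/3]$. The weight then determines $H_3$, which is within $0.03m+3$ of $2m/3$. There are $2s-1$ free parameters, so $|\Pi|\gtrsim m^{2s-1}$. Every $\pi\in\Pi$ has $|\bsell_i'|\le H_i+0.03m\le0.9m$ for $i=1,2,3$.

For $\pi\in\Pi$ we have $\dim K(\pi)\ge W(\pi)-2m=3$. If $K(\pi)\cap\ct$ were empty, then Lemma~\ref{lem:degenerate} and \eqref{eq:split} would give $\rho_2\le1.8m$. So each $K(\pi)$ contains some $\theta\in\ct$. A triple of weight $2m+3-r$ lies in $K(\pi)$ for at most $3^s\binom{r+2s-1}{2s-1}\lesssim8^r$ patterns $\pi\in\Pi$. It contributes $8^{r-3}n^{-6}$ to the sum in \eqref{eq:enum}. Hence $\mu_3\gtrsim|\Pi|\,n^{-6}$.
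\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $s$ and a nonconstant $f$, and let $q=\min(d,\lfloor2s/3\rfloor)$. For each $m$ take a base $2$ digital net of $n=2^m$ points, with either the linear or the nested uniform scramble.
\begin{enumerate}
\item[(a)] If $f\in\cf_1$ and $t$ is bounded, then
\[
\mu_3=O\bigl(n^{-9/2}(\log n)^{q-2}\bigr)\quad\text{and}\quad\gamma=O\bigl((\log n)^{-3/2}\bigr).
\]
If $d\ge2$, then more precisely $\gamma=O((\log n)^{-(d+1)/2})$.
\item[(b)] Suppose that $\tau=o(m)$. This holds for the matrices of Theorem~\ref{thm:explicit}, and almost surely for those of Theorem~\ref{thm:random}. Then for every $\epsilon>0$,
\begin{align*}
\mu_3&=O(n^{-6+\epsilon})\quad\text{and}\quad\gamma=O(n^{-3/2+\epsilon})&&\text{if }f\in\cf_2,\\
\mu_3&=O(n^{-5+\epsilon})\quad\text{and}\quad\gamma=O(n^{-1/2+\epsilon})&&\text{if }f\in\cf_1.
\end{align*}
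\item[(c)] Let $f\in\cf_+$. Then $\mu_3=\Omega(n^{-6})$, and $\mu_3=O(n^{-6+\epsilon})$ holds for all $\epsilon>0$ only if $\tau=o(m)$. If $t=o(m)$, then $\gamma=\Omega(n^{-3/2-\epsilon})$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (a) and (b) we have $t=o(m)$, using \eqref{eq:ttau} for (b). So Lemma~\ref{lem:var} gives $\sigma^3=\Omega(m^{3(d-1)/2}n^{-9/2})$.

The bound on $\mu_3$ in (a) is Theorem~\ref{thm:worst}. If $q\le1$, that theorem makes $\gamma$ decay like a power of $n$. If $q\ge2$, then $d\ge q\ge2$, and the exponent of $m$ in the bound on $\gamma$ is
\[
q-2-3(d-1)/2\le-(d+1)/2\le-3/2 .
\]

The rates in (b) follow from Theorem~\ref{thm:tau}. For random matrices, take $T=(2s+1)\log_2m$ in Theorem~\ref{thm:random} and apply the Borel--Cantelli lemma.

Part (c) follows from the lower bound in Theorem~\ref{thm:tau}, together with $\tau\ge0$ and the upper bound in Lemma~\ref{lem:var}.
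\end{proof}

\section{Examples}\label{sec:example}

We begin with a check on the constants. Take $s=1$, $C_1=I$ and $f(x)=x^2$. The patterns that contribute have $m<L<H$, with three possible positions for $L$, and each has $N(\pi)2^{z-W}=n^{-2}$. The integrand in the last case of \eqref{eq:beta} is $8y_1(y_2+y_3)$, whose integral tends to $16/3$ as $m\to\infty$. So $\mu_3\sim n^{-2}\sum_{H>L>m}4^{-L-H}=n^{-6}/45$. This agrees with the direct calculation in \cite[Section 5]{PO}.

Next we turn to the Sobol' sequence \cite{sobol}. It uses $p_1=x$ followed by the primitive polynomials over $\ff_2$ in order of degree, so $p_2=x+1$ and $p_3=x^2+x+1$. With $e_j=\deg p_j$, its first $2^m$ points have $t\le\sum_j(e_j-1)$. We recall its standard description by rational functions \cite[Chapter 8]{DP}.

If $p_j=x^e+b_1x^{e-1}+\dots+b_e$, then coordinate $j$ has an infinite unit upper triangular generator matrix $(c_{ar})$ satisfying
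\[
c_{ar}+b_1c_{a,r-1}+\dots+b_ec_{a,r-e}=c_{a-e,r-e}\qquad(r>e),
\]
where rows with index $a\le0$ are zero. The first $e$ columns are the direction numbers, and our $C_j$ consists of the first $m$ columns. Put $g_{ja}=\sum_{r\ge1}c_{ar}x^{-r}$. The recurrence says that $p_jg_{ja}-g_{j,a-e}$ is a polynomial. As the rows are linearly independent, $g_{j1},\dots,g_{j,eh}$ are a basis of $\{P/p_j^h\mid\deg P<eh\}$.

By partial fractions, $\bsk\mapsto R_{\bsk}=\sum_j\sum_a(\vec k_j)_a\,g_{ja}$ is then a linear bijection onto the rational functions of negative degree with poles only at $p_1,\dots,p_s$. The order of the pole at $p_j$ is $\lceil\ell(k_j)/e_j\rceil$, and
\[
\bsk\in\cd\iff\deg R_{\bsk}\le-m-1 .
\]

We will use the Mason--Stothers theorem; see \cite{snyder}. It states that if $a_1+a_2+a_3=0$ for nonzero, pairwise coprime polynomials over a field, not all with zero derivative, then $\max_i\deg a_i$ is less than the degree of the product of the distinct irreducible factors of $a_1a_2a_3$. Combining it with Frobenius powers is a device from the study of syzygy gaps \cite{monsky}.

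\begin{theorem}\label{thm:sobol}
Take the first $n=2^m$ Sobol' points, with any direction numbers.
\begin{enumerate}
\item[(a)] If $s=3$ and $f\in\cf_2$, then $|\mu_3|\lesssim m^5n^{-24/5}$ for all $m$.
\item[(b)] If $s\ge3$ and $f\in\cf_+$, then $\mu_3\gtrsim n^{-24/5}$ whenever $m=5\cdot2^v-1$ with $v\in\natu_0$.
\item[(c)] For every $\epsilon>0$ there is $s_0$ such that, if $s\ge s_0$ and $f\in\cf_+$, then $\mu_3\ge n^{-9/2-\epsilon}$ for infinitely many $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), Theorem~\ref{thm:tau} reduces the claim to $\rho_2\ge8(m+1)/5-2$. Let $\theta\in\ct$ have rational functions $R_1,R_2,R_3$. Write $R_1/R_2=a_1/a_2$ in lowest terms and put $a_3=a_1+a_2$. Then $R_i=Aa_i$ for a rational function $A$. The $a_i$ are nonzero and pairwise coprime. Let $\delta=\max_i\deg a_i$. Over $\ff_2$ the three degrees cannot be equal, so $\delta\ge1$ and $\deg(a_1a_2a_3)\le3\delta-1$.

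Let $v_j$ be the multiplicity of $p_j$ in $a_1a_2a_3$, and put $E=\sum_je_jv_j$. We claim that $E\le8\delta/3$. If all the $a_i$ are squares, taking square roots preserves both the relation and $E/\delta$. So in proving the claim we may assume that some $a_i$ has nonzero derivative. For $\delta\le2$ we have $E\le3\delta-1\le8\delta/3$. For $\delta\ge3$, the Mason--Stothers theorem and $e_1+e_2+e_3=4$ give $\delta+1\le4+(3\delta-1-E)$. Then $E\le2\delta+2\le8\delta/3$, and the claim holds.

By B\'ezout's identity, $A$ is a polynomial combination of $R_1$ and $R_2$. Its reduced denominator is therefore of the form $\prod_jp_j^{h_j}$, with degree $G\ge-\deg A\ge m+1+\delta$. At $p_j$, the three $R_i$ have poles of orders $h_j$, $h_j$ and $(h_j-v_j)_+$. A pole of order $h$ forces a level of at least $e_jh-(e_j-1)$. Hence
\[
W+2\ge\max(G,\,2G-E)\ge\frac25G+\frac35\Bigl(2G-\frac83\delta\Bigr)=\frac85(G-\delta)\ge\frac85(m+1).
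\]

For (b) and (c), suppose that $P_1,P_2,P_3$ are positive powers of three different $p_j$, with $\deg P_1=\deg P_2=a$ and $\deg P_3=b$. Suppose also that $P_3$ divides $P_1+P_2$. Let $Q=2^v$ and $m+1=(a+b)Q$. The functions
\[
\frac1{(P_2P_3)^Q},\qquad\frac1{(P_1P_3)^Q},\qquad\frac{((P_1+P_2)/P_3)^Q}{(P_1P_2)^Q}
\]
sum to zero and have degree at most $-m-1$, so they define a triple in $\ct$. Each of them has no pole at one of the three polynomials, so all $L_j=0$ and $W\le(2a+b)Q$. By \eqref{eq:enum},
\[
\mu_3\gtrsim n^{-3(2a+b)/(a+b)}.
\]
The identity $x^3+(x+1)^3=x^2+x+1$ allows $a=3$ and $b=2$, which gives (b).

For (c), the number of primitive polynomials of degree $a$ is $\varphi(2^a-1)/a$, where $\varphi$ is Euler's function. This is at least $(2^a-1)/(a(a+1))$, because an integer $N$ with $r$ distinct prime factors has $\varphi(N)\ge N/(r+1)$. For large $a$ it exceeds $2^b$, where $b=a-\lceil3\log_2a\rceil$. So two primitive polynomials $P_1,P_2$ of degree $a$ are congruent modulo $P_3=x^b$, and both are in use once $s$ is large enough. Finally, $3(2a+b)/(a+b)\to9/2$ as $a\to\infty$.
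\end{proof}

For $s=3$ and $f\in\cf_+$, it follows from Lemma~\ref{lem:var} that $\gamma=O(m^2n^{-3/10})$ for all $m$, and $\gamma=\Omega(m^{-3}n^{-3/10})$ along $m=4,9,19,39,\dots$.

Our last example shows that the rate $(\log n)^{-3/2}$ in Theorem~\ref{thm:main}(a) is attained. Pan and Owen \cite[Section 5]{PO} produced a term of order $n^{-9/2}$ by inserting a common row into three generator matrices. Such a row is already present in a classical net.

\begin{theorem}\label{thm:sharp}
Let $s\ge3$. Let point $i$ consist of $i/n$ followed by the first $s-1$ coordinates of the $i$'th Sobol' point, and let $f(\bsx)=x_1x_2+x_1x_3+x_2x_3$. These nets have bounded $t$. For all large $m$ of the form $2^v-1$,
\[
\mu_3\asymp n^{-9/2}\quad\text{and}\quad\gamma\asymp(\log n)^{-3/2}.
\]
\end{theorem}
\begin{proof}
Adjoining $i/n$ to the first $2^m$ points of a $(t,s-1)$-sequence gives a $(t,m,s)$-net \cite[Chapter 4]{DP}, so $t$ is bounded.

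Write $m=2Q-1$. We claim that row $Q$ of each of the first three generator matrices is the $Q$'th unit vector. This is clear for the first two, which are the reversed identity and the identity. For the third, $(x+1)^Qg_{2,Q}$ is a polynomial and $\deg g_{2,Q}=-Q$. So $g_{2,Q}=(x+1)^{-Q}=x^{-Q}+x^{-2Q}+\cdots$, and only the first term falls within $m$ columns.

With $k=2^{Q-1}$, the vectors $(0,k,k)$, $(k,0,k)$ and $(k,k,0)$, padded with zeros, therefore form a triple in $\ct$ of weight $3Q$. By \eqref{eq:delta}, the corresponding blocks of $f$ are $4^{-Q-1}\xi_Q(x_j)\xi_Q(x_{j'})$, so its pattern has $B=4^{-3Q-3}$. All other terms of \eqref{eq:third} are nonnegative by Lemma~\ref{lem:B}. Hence $\mu_3\gtrsim8^{-3Q}\asymp n^{-9/2}$.

Here $d=q=2$. So Theorem~\ref{thm:worst} gives the matching upper bound, and Lemma~\ref{lem:var} gives $\sigma^2\asymp mn^{-3}$.
\end{proof}

\section{Discussion}\label{sec:disc}

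For nonconstant $f\in\cf_1$ and bounded $t$, the skewness of a scrambled base $2$ digital net estimate always tends to zero. The value of $t$ says little about how fast. For $f\in\cf_+$ the third moment equals $8^\tau n^{-6}$ to within a factor of order $m^{2s-1}$. Its exponent is $6$ for typical matrices, and it can be as small as $9/2$ for nets with bounded $t$.

Some logarithmic factors remain open. For $s\ge3$ and $f\in\cf_+$, the smallest third moment attainable by a digital net lies between constant multiples of $m^{2s-1}n^{-6}$ and $m^{8s-4}n^{-6}$. The lower value would be attained by nets with bounded $\tau$, and we do not know whether they exist over $\ff_2$. We also have not shown that the factor $(\log n)^{q-2}$ in Theorem~\ref{thm:main}(a) is sharp when $q\ge3$.

Our constants depend on $f$ and $s$, so the results do not rank constructions at practical sample sizes. Nor does small skewness by itself bound the coverage error of a Student's $t$ interval. Lemma~\ref{lem:three} does narrow that question: the two scrambles give $\hat\mu$ the same first three moments, so a difference in their coverage cannot be attributed to variance or skewness.

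\end{document}
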